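# Measurement Design for Phase Retrieval of Random Signals From Nearly 2N Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A generic complex signal of length $N$ is determined by $2N$ magnitude measurements, but the accuracy attainable with so few is poorly understood. This paper studies how far the Cramér–Rao bound (CRB) of Qian *et al.* can be lowered by choosing the measuring matrix. The signal is complex Gaussian, there are $M=2N-2+\varepsilon N$ measurements with $\varepsilon\to0$, and variances are compared with the ideal value for the given measurement energy. For every matrix, the worst-direction CRB exceeds this value by a factor of order at least $\ln(1/\varepsilon)$ in probability. The same holds for the $q$th power mean of the CRB eigenvalues when $q>8$. This order is attained for each finite $q>8$, and also in the worst direction when $M=2N$. Gaussian matrices lose a factor of order at least $1/\varepsilon$. For $M=2N$, we find the sharp constant for the total CRB under a side condition. The best probability that the total loss is at most $\tau\ln N$, while the worst-direction loss is at most $(\ln N)^2$, tends to $e^{-1/\tau}$. Two Fourier masks attain this limit. A logarithmic lower bound on the total CRB without a side condition remains open.

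## I. Introduction

*Phase retrieval* is the task of estimating $\mathbf x\in\mathbb C^N$ when the phases of its linear measurements are lost. Given a matrix $\mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_M]^H\in\mathbb C^{M\times N}$, one observes
$$\mathbf y=|\mathbf A\mathbf x|+\mathbf n. \tag{1}$$
Qian, Fu, Sidiropoulos, Huang and Xie [1] derived the CRB for (1) in Laplacian and Gaussian noise. They used it to benchmark robust algorithms on eight randomly masked Fourier transforms, and suggested it as an aid to experimental design. Once an algorithm is close to the CRB, the natural next step is to improve $\mathbf A$. We ask how much can be gained in this way when measurements are scarce.

The noiseless question is settled. There are $2N$ measurements that identify almost every signal up to a global phase [2], [3], and Xu [4] recently proved that $2N-1$ never do. Flammia, Silberfarb and Caves [5] asked, in the setting of quantum tomography, how efficient such minimal measurements can be.

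Existing results on efficiency concern other regimes. The Gill–Massar inequality [6] gives an ideal benchmark, which $2N-1$ measurements can attain at one signal known in advance [7]. Brady, Schulz and Wang [8] approach it with a strong external reference, or with a superlinear number of measurements. Recent work [9], [10] obtains dimension-free Fisher information at every signal from a sufficiently large multiple of $N$ measurements. Such uniform guarantees require injectivity [9], [11], hence $4N-O(\ln N)$ measurements [12]. Designs based on mutual information are studied in [13]. To our knowledge, for a random signal and $M$ near $2N$, neither a diverging lower bound valid for all matrices nor a matching design was available.

**Contributions:** We prove that every matrix with nearly $2N$ rows loses a logarithmic factor in the worst direction, and in every power mean of order $q>8$. Both statements follow from a trade-off: a total CRB below the logarithmic level forces polynomially large variances in some directions. We then give two designs.

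- The first uses two masks in the masked Fourier model of [1]. It attains the sharp constant for the total CRB when the worst-direction loss is required to be subpolynomial.
- The second attains the order $\ln(1/\varepsilon)$ for every finite power mean, whatever the rate at which $\varepsilon\to0$.

Both improve exponentially on Gaussian matrices. All results concern the Fisher information, and no particular estimator is analyzed.

**Notation:** We write $j=\sqrt{-1}$, $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf e_m$ for a coordinate vector. The orthogonal projector onto $\mathcal U$ is $\mathbf P_{\mathcal U}$. When real-linear maps are involved, $\mathbb C^N$ is identified with $\mathbb R^{2N}$ through the inner product $\mathrm{Re}\{\mathbf g^H\mathbf h\}$. The set $\mathbf x^\perp=\{\mathbf h:\mathbf x^H\mathbf h=0\}$ is a complex hyperplane. The letter $c$ denotes positive absolute constants.

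## II. Cramér–Rao Bound Analysis

### A. Figures of Merit

Throughout, $\mathbf A$ has nonzero rows and $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$. Put $\mathbf w=\mathbf A\mathbf x$ and $u_m=w_m/|w_m|$. The Jacobian of $\mathbf x\mapsto|\mathbf A\mathbf x|$ is the real-linear map
$$\mathbf J\mathbf h=\mathrm{Re}\{\mathbf u^*\odot\mathbf A\mathbf h\},$$
whose $m$th row is the vector $u_m\mathbf a_m$. By [1], the Fisher information is $\mathbf F=\alpha\mathbf J^T\mathbf J$. Here $\alpha=2/\sigma_n^2$ for Laplacian noise and $\alpha=1/\sigma_n^2$ for Gaussian noise of variance $\sigma_n^2$.

Since $\mathbf J(j\mathbf x)=\mathbf 0$, one eigenvalue of $\mathbf J^T\mathbf J$ is always zero. Let $\lambda_1\le\dots\le\lambda_d$ be the others, where $d=2N-1$. They sum to $\|\mathbf A\|_F^2$, which is the average received signal energy. Define
$$\nu_i=\frac{\|\mathbf A\|_F^2}{d\lambda_i},\qquad C_q=\Big(\frac1d\sum_{i=1}^d\nu_i^q\Big)^{1/q},\qquad C_\infty=\max_i\nu_i,$$
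with $\nu_i=\infty$ if $\lambda_i=0$. Then $1\le C_1\le C_q\le C_\infty$ for $q\ge1$. When $\lambda_1>0$, the CRB of [1] is
$$\mathrm{trace}(\mathbf F^\dagger)=\frac{d^2}{\alpha\|\mathbf A\|_F^2}\,C_1 .$$
Thus $C_1$ is the loss in the total CRB relative to its ideal value, and $C_\infty$ is the loss in the worst direction. The $C_q$ are normalized versions of Kiefer's design criteria [14].

We assume $M\ge d$, since otherwise $\lambda_1=0$, and set
$$\Delta=M-2N+2,\qquad \varepsilon=\Delta/N,\qquad L=\ln(1/\varepsilon).$$
Note that $\varepsilon\to0$ forces $N\to\infty$.

### B. A Lower Bound for Every Matrix

**Proposition II.1.** *Fix $\tau>0$ and $0<\gamma<1/4$. As $\varepsilon\to0$, uniformly over $N$ and $\mathbf A$,*
$$\Pr\Big(C_1\le\tau L\ \text{ and }\ \#\{i:\nu_i\ge\varepsilon^{-\gamma}\}\le\varepsilon^2N\Big)\le e^{-(1-4\gamma)/\tau}+o(1). \tag{2}$$

*Proof:* See Appendix A. ∎

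The mechanism is as follows. If $w_m$ is nearly zero, a tiny change in $\mathbf x$ rotates the $m$th row of $\mathbf J$ and barely moves the others. Some rotation makes that row nearly redundant, and there are only $\Delta-1$ rows to spare. A good design must therefore keep its measurements away from zero by adding a strong shared component to them. The energy of this component is the source of the factor $L$.

**Corollary II.1.** *Fix $\tau>0$ and $8<q\le\infty$. As $\varepsilon\to0$, uniformly over $N$ and $\mathbf A$,*
$$\Pr(C_q\le\tau L)\le e^{-(1-8/q)/\tau}+o(1).$$

*Proof:* Take $2/q<\gamma<1/4$. If more than $\varepsilon^2N$ of the $\nu_i$ are at least $\varepsilon^{-\gamma}$, then $C_q\ge(\varepsilon^2/2)^{1/q}\varepsilon^{-\gamma}>\tau L$ for small $\varepsilon$. Since $C_1\le C_q$, (2) applies. Now let $\gamma\downarrow2/q$. ∎

**Remark II.1.** If $\|\mathbf A\|^2\le L^2\|\mathbf A\|_F^2/d$, the probabilities in both statements tend to zero for every $\tau$. This is shown at the end of Appendix A. It covers tight frames and the random masks used in [1], for which $\mathbf A^H\mathbf A$ has condition number at most $6$.

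## III. Proposed Designs

Both designs use one entry of the unknown signal as a holographic reference. This is an old idea, and closely related constructions appear in [3], [5], [7], [8]. The issue here is how little energy the reference needs. We index the signal by $n=0,\dots,N-1$.

### A. Two Masks

Let $\mathbf D$ be the unitary discrete Fourier matrix. Choose signs $\chi_n=\chi_{N-n}\in\{\pm1\}$ such that
$$\max_k\Big|\sum_{n=1}^{N-1}\chi_ne^{j2\pi kn/N}\Big|\le4\sqrt{N\ln N}. \tag{3}$$
Random symmetric signs satisfy (3) with probability at least $1-2N^{-3}$, by Hoeffding's inequality. For primes $N\equiv1\pmod4$, the Legendre symbol is an explicit choice, by the evaluation of Gauss sums. Define
$$\mathbf A=\begin{bmatrix}\mathbf D\boldsymbol\Lambda_1\\ \mathbf D\boldsymbol\Lambda_2\end{bmatrix},\qquad
\begin{aligned}\boldsymbol\Lambda_1&=\mathrm{diag}(R\sqrt N,1,\dots,1),\\ \boldsymbol\Lambda_2&=\mathrm{diag}(R\sqrt N,j\chi_1,\dots,j\chi_{N-1}).\end{aligned} \tag{4}$$

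**Proposition III.1.** *Fix $\tau>0$ and $0<\eta<1$, and take $R^2=\tau\ln N$ in (4). As $N\to\infty$, with probability at least $e^{-(1+2\eta)^2/\tau}-o(1)$,*
$$C_1\le(1+\eta)\tau\ln N\qquad\text{and}\qquad C_\infty\le c\,\eta^{-4}\tau\ln N.$$

*Proof:* See Appendix B. ∎

Together with Corollary II.1, this shows that the optimal worst-direction loss at $M=2N$ has order $\ln N$. For the total CRB under a side condition, the constants match as well.

**Corollary III.1.** *Let $2N\le M\le2N+N^{o(1)}$. Let $\kappa_N=N^{o(1)}$ satisfy $\kappa_N/\ln N\to\infty$. Then, for each $\tau>0$,*
$$\lim_{N\to\infty}\ \sup_{\mathbf A}\ \Pr\big(C_1\le\tau\ln N,\ C_\infty\le\kappa_N\big)=e^{-1/\tau}.$$

*Proof:* Here $L=(1+o(1))\ln N$, and $\kappa_N<\varepsilon^{-\gamma}$ eventually for every fixed $\gamma>0$. The upper bound follows from (2) as $\gamma\downarrow0$.

For the lower bound, apply Proposition III.1 with $\tau/(1+2\eta)$ in place of $\tau$. Append $M-2N$ rows of negligible norm, which cannot decrease any $\lambda_i$. Then let $\eta\downarrow0$. ∎

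### B. Using Additional Measurements

Spare measurements allow a weaker reference, because they can cover the few entries where it fails. Consider the $2N-1$ linear forms
$$R\sqrt N\,x_0,\qquad Rx_0+x_n,\qquad Rx_0+jx_n\qquad(1\le n<N). \tag{5}$$
If $\Delta>1$, append a block of $k=\Delta-1$ rows with independent $\mathcal{CN}(0,1/k)$ entries.

**Proposition III.2.** *Fix $2\le q<\infty$ and $\tau>0$. There is a choice of $R$, and a realization of the appended block, such that as $\varepsilon\to0$,*
$$\Pr(C_q\le\tau L)\ge e^{-cq/\tau}-o(1).$$
*The same bound then holds for $C_1$.*

*Proof:* See Appendix C. ∎

Consequently, for every fixed $8<q<\infty$,
$$e^{-cq/\tau}-o(1)\le\sup_{\mathbf A}\Pr\big(C_q\le\tau\ln(1/\varepsilon)\big)\le e^{-(1-8/q)/\tau}+o(1).$$

### C. Comparison With Gaussian Measurements

The following routine calculation shows the size of the gain.

**Proposition III.3.** *Let $\mathbf A$ have independent $\mathcal{CN}(0,1)$ entries, and fix $0<\eta<1$. As $N\to\infty$, $C_1\ge\eta/(3\varepsilon)$ with probability at least $1-\eta-o(1)$.*

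*Proof:* Condition on $\mathbf x$. The restriction $\mathbf J_0$ of $\mathbf J$ to $\mathbf x^\perp$ is an $M\times(d-1)$ matrix with independent $\mathcal N(0,1/2)$ entries. Let $r_i$ be the distance from its $i$th column to the span of the others. Then $\mathbb Er_i^2=(\Delta+1)/2\le\Delta$. By interlacing and the Cauchy–Schwarz inequality,
$$\sum_i\lambda_i^{-1}\ge\mathrm{trace}\,(\mathbf J_0^T\mathbf J_0)^{-1}=\sum_ir_i^{-2}\ge\frac{(d-1)^2}{\sum_ir_i^2}.$$
By Markov's inequality, this is at least $\eta(d-1)/\Delta$ with probability at least $1-\eta$. Finally, $\|\mathbf A\|_F^2\ge dN/2$ with probability $1-o(1)$. ∎

## IV. Conclusion

For a Gaussian signal and nearly $2N$ magnitude measurements, we determined the optimal order of $C_q$ for every finite $q>8$. At $M=2N$, we also determined the optimal order of $C_\infty$, and the sharp constant for the total CRB under a subpolynomial constraint on the worst direction. There, two masks lose a factor of order $\ln N$, whereas Gaussian measurements lose a factor of order at least $N$.

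The upper bounds on $C_1$ need no side condition, but our lower bound does. We do not know whether a design can make $C_1=o(L)$ by accepting polynomially large variances in a few directions.

## Appendix A: Proof of Proposition II.1

Scale $\mathbf A$ so that $\|\mathbf A\|_F^2=d$. Then $\nu_i=1/\lambda_i$. Put
$$\rho=\tau L,\quad \beta=1-4\gamma,\quad \sigma=\varepsilon^{\gamma/2},\quad t=\sigma^2L^{-14},\quad Q=\lfloor\varepsilon^2N\rfloor.$$
We take $\varepsilon$ small in terms of $\tau$ and $\gamma$ only. Note that $N\ge e^L$ and $M\le3N$, and that $\sigma$ times any fixed power of $L$ tends to zero.

Let $\mathcal G$ be the event in (2). On $\mathcal G$, we have $\sum_i\lambda_i^{-1}\le d\rho$, and at most $Q$ of the $\lambda_i$ are at most $\sigma^2$. We may assume $\Pr(\mathcal G)\ge1/L$.

We use the following standard variance bound.

**Lemma A.1.** *Let $Z_m$ be jointly circular complex Gaussian variables with unit variances and correlation matrix $\boldsymbol\Gamma$. For bounded real functions $f_m$,*
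$$\mathrm{Var}\sum_mf_m(Z_m)\le\|\boldsymbol\Gamma\|\sum_m\mathrm{Var}\,f_m(Z_m).$$

*Proof:* Expand each $f_m$ in normalized complex Hermite polynomials. Different bidegrees are uncorrelated. In bidegree $(r,s)\ne(0,0)$, the covariance matrix has entries $\Gamma_{km}^r(\Gamma_{km}^*)^s$. By the Schur product theorem, entrywise multiplication by a correlation matrix does not increase the norm of a positive semidefinite matrix. Each of these covariance matrices therefore has norm at most $\|\boldsymbol\Gamma\|$. ∎

### Step 1: A small CRB limits the strength of the reference

Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $\mathbf S=\mathbf A^H\mathbf A$. Take any $\mathbf x\in\mathcal G$, and restrict the identity
$$\|\mathbf J\mathbf h\|^2+\|\mathbf J(j\mathbf h)\|^2=\|\mathbf A\mathbf h\|^2$$
to $\mathbf x^\perp$. This is the pairing behind [6], [8]. The two quadratic forms on the left have the same eigenvalues. By interlacing, their inverses have trace at most $d\rho$. Convexity of the trace of the inverse gives $4\,\mathrm{trace}(\mathbf S_0^{-1})\le d\rho$, where $\mathbf S_0$ is the complex compression of $\mathbf S$ to $\mathbf x^\perp$. Interlacing again,
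$$\sum_{i<N}s_i^{-1}\le N\rho/2. \tag{6}$$

Let $\mathcal U$ be spanned by the eigenvectors with $i<N$ and $s_i\le L^2$. Its complex dimension is at least $N-3N/L^2$. Define
$$\mathbf c_m=\mathbf P_{\mathcal U}\mathbf a_m,\quad b_m=\|\mathbf c_m\|^2,\quad p_m=\mathbf c_m^H\mathbf S^\dagger\mathbf c_m,\quad r_m=\|\mathbf S^\dagger\mathbf c_m\|^2.$$
Then $0\le p_m\le1$, $\sum_mp_m=\dim_{\mathbb C}\mathcal U$ and $p_m\le\sqrt{b_mr_m}$. By (6), $\sum_mr_m\le N\rho/2$. Hence
$$\sum_{m:\,b_m>0}p_m\frac{\|\mathbf a_m\|}{\sqrt{b_m}}\le\sum_m\|\mathbf a_m\|\sqrt{r_m}\le N\sqrt\rho.$$

Let $\mathcal R_0$ be the set of rows satisfying
$$\|\mathbf a_m\|^2\le(1+1/L)^2\rho\,b_m,\qquad \|\mathbf a_m\|\le L,\qquad b_m\ge L^{-6}. \tag{7}$$
The sums of $p_m$ over the rows violating these three conditions are at most, respectively,
$$\frac{NL}{L+1},\qquad \frac{2N}{L^2},\qquad L^{-3}\sqrt{MN\rho/2}\le\frac N{L^2}.$$
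Therefore $|\mathcal R_0|\ge N/(L+1)-6N/L^2\ge3N/(4L)$.

### Step 2: Few of these rows are nearly parallel to another row

Write $\hat{\mathbf a}_m=\mathbf a_m/\|\mathbf a_m\|$ and $\delta_{km}=\mathrm{dist}(\hat{\mathbf a}_k,\mathbb C\mathbf a_m)$. This is a metric on complex lines. Take a maximal family of disjoint pairs $\{k,m\}$ with $m\in\mathcal R_0$ and $\delta_{km}<2L^{-6}$. We claim that its size $K$ is at most $N/(16L)$.

Multiplying a row of $\mathbf A$ by a unimodular constant does not change $\mathbf J$. For each pair, we may thus assume
$$\hat{\mathbf a}_k=\sqrt{1-\delta_{km}^2}\,\hat{\mathbf a}_m+\mathbf v,\qquad \mathbf a_m^H\mathbf v=0.$$
Then
$$\mathbb E|u_k-u_m|\le\frac{2}{\sqrt{1-\delta_{km}^2}}\,\mathbb E\frac{|\mathbf v^H\mathbf x|}{|\hat{\mathbf a}_m^H\mathbf x|}=\frac{\pi\delta_{km}}{\sqrt{1-\delta_{km}^2}}.$$
It follows that $\|u_k\hat{\mathbf a}_k-u_m\hat{\mathbf a}_m\|$ has mean at most $10L^{-6}$, and it never exceeds $2$. The unit vector $\mathbf v_{km}$ proportional to $\mathbf e_k/\|\mathbf a_k\|-\mathbf e_m/\|\mathbf a_m\|$ therefore satisfies $\mathbb E\|\mathbf J^T\mathbf v_{km}\|^2\le20L^{-4}$.

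These $K$ vectors are orthonormal. Since $\Pr(\mathcal G)\ge1/L$, there is $\mathbf x\in\mathcal G$ for which the $K$ smallest eigenvalues of $\mathbf J\mathbf J^T$ sum to at most $20KL^{-3}$. The spectrum of $\mathbf J\mathbf J^T$ consists of the $\lambda_i$ and $\Delta-1$ zeros. If $K>N/(16L)$, at least $K/2$ of the $\lambda_i$ occur in that sum. The Cauchy–Schwarz inequality then gives $\sum_i\lambda_i^{-1}\ge KL^3/80>d\rho$, a contradiction. This proves the claim.

By maximality, any row within $L^{-6}$ of an unpaired member of $\mathcal R_0$ is paired. By maximality and the triangle inequality, each paired row is this close to at most one unpaired member. Removing at most $4K$ rows thus leaves a set $\mathcal R\subseteq\mathcal R_0$ with
$$|\mathcal R|\ge\frac N{2L},\qquad \delta_{km}\ge L^{-6}\quad\text{for all }m\in\mathcal R,\ k\ne m. \tag{8}$$

### Step 3: One measurement can be moved with little effect on the others

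Let $\boldsymbol\xi=\mathbf x-\mathbf P_{\mathcal U}\mathbf x$, which plays the role of the reference. For $m\in\mathcal R$, put
$$\mathbf h_m=\mathbf c_m/b_m,\qquad \mathbf z_m=\mathbf x-w_m\mathbf h_m.$$
Then $\mathbf a_m^H\mathbf h_m=1$ and $\|\mathbf A\mathbf h_m\|^2\le L^8$. Given $\boldsymbol\xi$, the variable $w_m$ has law $\mathcal{CN}(\mathbf a_m^H\boldsymbol\xi,b_m)$ and is independent of $\mathbf z_m$.

To handle the discontinuity of the phases, define the damped phases
$$\omega_k(\mathbf x)=\frac{w_k}{\max(|w_k|,\varepsilon^2\|\mathbf a_k\|)}.$$
Let $\tilde{\mathbf J}(\mathbf x)$ have rows $\omega_k\mathbf a_k$, and set
$$Y_m=\sum_{k\ne m}\frac{|\mathbf a_k^H\mathbf h_m|^2}{\max(|\hat{\mathbf a}_k^H\mathbf z_m|,\varepsilon^2)^2}.$$
By (8), $\hat{\mathbf a}_k^H\mathbf z_m$ is complex Gaussian with variance at least $L^{-12}$. Integrating over the unit disc and its complement gives
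$$\mathbb EY_m\le L^8\big(1+L^{12}(1+4L)\big)\le6L^{21}. \tag{9}$$

For $a>0$, the map $\psi(w)=w/\max(|w|,a)$ satisfies $|\psi(w)-\psi(w')|\le2|w-w'|/\max(|w|,a)$. Suppose that $Y_m\le L^{24}$, and take any two points of the disc $\{\mathbf z_m+w\mathbf h_m:|w|\le t\}$. Comparing each with $\mathbf z_m$ shows that their matrices $\tilde{\mathbf J}$, with row $m$ omitted, differ in Frobenius norm by at most
$$4tL^{12}\le\frac{\sigma^2}{6L}. \tag{10}$$

### Step 4: Many measurements are nearly zero

Call $m\in\mathcal R$ *exposed* if
$$|\mathbf a_m^H\boldsymbol\xi|^2\le\beta Lb_m\qquad\text{and}\qquad\Pr(Y_m>L^{24}\mid\boldsymbol\xi)\le1/L. \tag{11}$$
This property depends only on $\boldsymbol\xi$. By (7), the first condition fails with probability at most $\exp(-\beta/(\tau(1+1/L)^2))$. By (9), the second fails with probability at most $6/L^2$.

Let $\mathcal E$ be the event that at least $|\mathcal R|/L$ rows are exposed. The exposed fraction lies in $[0,1]$, so its mean is at most $\Pr(\mathcal E)+1/L$. Thus
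$$\Pr(\mathcal E^c)\le e^{-\beta/\tau}+o(1). \tag{12}$$

Fix $\boldsymbol\xi\in\mathcal E$. For exposed $m$, the conditional density of $w_m$ on $\{|w|\le t\}$ is at least $\varepsilon^\beta/(2\pi L^2)$ and varies by at most a factor of $2$. Let $\mu$ be the conditional mean of the number of exposed rows with $|w_m|\le t$. Since $N\varepsilon^\beta=\Delta\sigma^{-8}$,
$$\mu\ge\frac N{2L^2}\cdot\frac{\varepsilon^\beta t^2}{2L^2}=\frac{\Delta}{4\sigma^4L^{32}}. \tag{13}$$

The conditional covariance of $\mathbf w$ is $\mathbf A\mathbf P_{\mathcal U}\mathbf A^H$, which has norm at most $L^2$. Its correlation matrix on $\mathcal R$ has norm at most $L^8$. By Lemma A.1, the count has variance at most $L^8\mu=o(\mu^2)$. By conditional independence, the counted rows with $Y_m>L^{24}$ have mean number at most $\mu/L$. Hence, with conditional probability $1-o(1)$,
$$\#\{m\text{ exposed}:\ |w_m|\le t,\ Y_m\le L^{24}\}\ge\mu/2. \tag{14}$$

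### Step 5: Most of these rows barely see the weak directions

Let $\mathcal G'$ be the part of $\mathcal G$ on which $\|\mathbf A\mathbf x\|^2\le L\|\mathbf x\|^2$ and $\tilde{\mathbf J}$ differs from $\mathbf J$ in at most $Q$ rows. The expected number of differing rows is at most $3N\varepsilon^4$. Markov's inequality gives
$$\Pr(\mathcal G\setminus\mathcal G')\le2/L+3\varepsilon^2. \tag{15}$$

If $Q=0$, let $\mathcal W=\mathbb C^N$. Otherwise, let $\mathcal W$ be spanned by the eigenvectors of $\mathbf S$ with $s_i\le1/\varepsilon$. In both cases, its real codimension is at most $4\Delta$. Let $\mathbf H(\mathbf x)$ be the restriction of $\tilde{\mathbf J}(\mathbf x)$ to $\mathcal W$. Let $\mathcal V(\mathbf x)$ be the real span of its right singular vectors with singular values at most $\sigma$, including its kernel.

Suppose $\mathbf x\in\mathcal G'$. At most $Q+1$ eigenvalues of $\mathbf J^T\mathbf J$ are at most $\sigma^2$, and at most $Q$ rows are damped. So $\dim\mathcal V\le2Q+1$. Put
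$$\eta_m=\max\{|\mathbf a_m^H\mathbf h|:\mathbf h\in\mathcal V,\ \|\mathbf h\|\le1\}.$$
If $Q\ge1$, summing over an orthonormal basis of $\mathcal V$ gives $\sum_m\eta_m^2\le3Q/\varepsilon\le3\Delta$. If $Q=0$, then $\mathcal V=\mathbb Rj\mathbf x$ and $\sum_m\eta_m^2\le L$. In either case, by (13), at most $36L\Delta/\sigma^2\le\mu/4$ rows have $\eta_m>\sigma/6$.

For exposed $m$, define
$$\mathcal A_m=\{\mathbf x\in\mathcal G':\ |w_m|\le t,\ Y_m\le L^{24},\ \eta_m\le\sigma/6\}.$$
When $\mathcal G'$ and (14) both hold, at least $\mu/4$ of these events occur. Therefore
$$\Pr(\mathcal G'\mid\boldsymbol\xi)\le o(1)+\frac4\mu\sum_m\Pr(\mathcal A_m\mid\boldsymbol\xi). \tag{16}$$

### Step 6: Rotating one measurement

We bound the sum in (16) by double counting, in the manner of switching arguments for random graphs. For any point $\mathbf x'$, let $\boldsymbol\Pi(\mathbf x')$ project onto the eigenvectors of $\mathbf H(\mathbf x')\mathbf H(\mathbf x')^T$ with eigenvalues at most $(3\sigma/4)^2$. Define
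$$\mathcal S_m=\Big\{\mathbf x':\ \mathrm{rank}\,\boldsymbol\Pi(\mathbf x')\le7\Delta,\ \ \|\boldsymbol\Pi(\mathbf x')\mathbf e_m\|\ge\frac\sigma{6L}\Big\}.$$
Since $\sum_m\|\boldsymbol\Pi\mathbf e_m\|^2=\mathrm{rank}\,\boldsymbol\Pi$, no point belongs to more than $252\Delta L^2/\sigma^2$ of these sets.

Fix $\mathbf x\in\mathcal A_m$, and write $\mathbf g(\phi)=\mathbf P_{\mathcal W}(\phi\mathbf a_m)$ for $\phi\in\mathbb C$. The vector $\mathbf r=\mathbf P_{\mathcal V}\mathbf g(ju_m)$ has norm at most $\sigma/6$. By the definition of $\mathcal V$, there is $\mathbf v\in\mathbb R^M$ with
$$\mathbf H(\mathbf x)^T\mathbf v=\mathbf g(ju_m)-\mathbf r,\qquad\|\mathbf v\|\le L/\sigma.$$
Set $\phi=ju_m-v_m\omega_m$. Since $\omega_m$ is a real multiple of $u_m$, we have $|\phi|\ge1$. The rows of $\mathbf H(\mathbf x)$ other than row $m$, combined with coefficients $v_k$, sum to $\mathbf g(\phi)-\mathbf r$.

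Now take any $\mathbf x'=\mathbf z_m+w'\mathbf h_m$ with
$$t/2\le|w'|\le t,\qquad|\angle(w'/\phi)|\le\frac\sigma{6L}. \tag{17}$$
Row $m$ is not damped at $\mathbf x'$, because $t/2>\varepsilon^2L$. Let $\mathbf v'$ be $\mathbf v$ with its $m$th entry replaced by $-|\phi|$. By (10) and (17),
$$\|\mathbf H(\mathbf x')^T\mathbf v'\|\le\frac\sigma6+\frac{\sigma^2}{6L}\cdot\frac L\sigma+|\phi|\,L\cdot\frac\sigma{6L}\le\frac{|\phi|\sigma}2.$$
With $\boldsymbol\Pi=\boldsymbol\Pi(\mathbf x')$, this gives $\|(\mathbf I-\boldsymbol\Pi)\mathbf v'\|\le2|\phi|/3$. Hence $|\mathbf e_m^T\boldsymbol\Pi\mathbf v'|\ge|\phi|/3$. As $\|\mathbf v'\|\le2|\phi|L/\sigma$, we obtain $\|\boldsymbol\Pi\mathbf e_m\|\ge\sigma/(6L)$.

Moreover, $\mathbf H(\mathbf x')-\mathbf H(\mathbf x)$ is the sum of a matrix of rank at most one and a matrix of norm at most $\sigma/4$. So $\mathbf H(\mathbf x')$ has at least $2N-4\Delta-2Q-2$ singular values above $3\sigma/4$. It follows that $\mathrm{rank}\,\boldsymbol\Pi\le5\Delta+2Q\le7\Delta$. Thus $\mathbf x'\in\mathcal S_m$.

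Condition on $\boldsymbol\xi$ and $\mathbf z_m$. If the line $\mathbf z_m+\mathbb C\mathbf h_m$ meets $\mathcal A_m$, it does so inside the disc $|w|\le t$. In that case, $\mathcal S_m$ contains a sector (17), whose area is $t^2\sigma/(8L)$. The density of $w_m$ varies by at most a factor of $2$ on the disc. Averaging over $\mathbf z_m$ gives
$$\Pr(\mathcal A_m\mid\boldsymbol\xi)\le\frac{16\pi L}\sigma\Pr(\mathcal S_m\mid\boldsymbol\xi).$$

Substituting into (16) and using (13),
$$\Pr(\mathcal G'\mid\boldsymbol\xi)\le o(1)+\frac{c\,\Delta L^3}{\mu\sigma^3}\le o(1)+cL^{35}\sigma=o(1),$$
uniformly over $\boldsymbol\xi\in\mathcal E$. Together with (12) and (15), this proves (2). ∎

*Proof of Remark II.1:* If $s_1\le L^2$, then $\boldsymbol\xi$ lies along the last eigenvector of $\mathbf S$. So $\mathbb E\|\mathbf A\boldsymbol\xi\|^2=s_N\le2$. The expected number of rows in $\mathcal R$ violating the first condition in (11) is then $O(L^5)=o(|\mathcal R|)$. Hence $\Pr(\mathcal E^c)=o(1)$ replaces (12). ∎

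## Appendix B: Proof of Proposition III.1

A global phase does not affect the $\lambda_i$. We may therefore take $x_0>0$, with the other entries still standard Gaussian and independent of $x_0$. We work on the event $\tau x_0^2\ge(1+2\eta)^2$, which has probability $e^{-(1+2\eta)^2/\tau}$.

### Step 1: Reduction to a square matrix

Let $\mathbf C=\mathbf D\,\mathrm{diag}(0,\chi_1,\dots,\chi_{N-1})\mathbf D^H$. This matrix is real and symmetric, with $\mathbf C\mathbf 1=\mathbf 0$ and $\mathbf C^2=\mathbf I-\mathbf 1\mathbf 1^T/N$. By (3), its entries have magnitude at most $4\sqrt{\ln N/N}$. With $\boldsymbol\zeta=\mathbf D(0,h_1,\dots,h_{N-1})^T$,
$$\mathbf A\mathbf h=Rh_0\mathbf 1+\begin{bmatrix}\boldsymbol\zeta\\ j\mathbf C\boldsymbol\zeta\end{bmatrix}.$$
For real $h_0$, the vector $\mathbf p=\mathrm{Re}\{\mathbf A\mathbf h\}$ satisfies $\|\mathbf p\|^2=2NR^2h_0^2+\|\boldsymbol\zeta\|^2\ge\|\mathbf h\|^2$, and
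$$\mathrm{Im}\{\mathbf A\mathbf h\}=\boldsymbol\Omega\mathbf p,\qquad\boldsymbol\Omega=\begin{bmatrix}\mathbf 0&-\mathbf C\\ \mathbf C&\mathbf 0\end{bmatrix}.$$
Thus $\mathbf J\mathbf h=\mathbf X\mathbf p$, where
$$\mathbf X=\cos\boldsymbol\Theta\,(\mathbf I+\mathbf T\boldsymbol\Omega),\qquad\boldsymbol\Theta=\mathrm{diag}(\angle w_m),\qquad\mathbf T=\tan\boldsymbol\Theta.$$
The subspace with $h_0$ real has dimension $d$. By the min–max principle, $\lambda_i$ is at least the $i$th smallest eigenvalue of $\mathbf X^T\mathbf X$. Since $\|\mathbf A\|_F^2/d=(1+o(1))R^2$, it suffices to show that, with probability $1-o(1)$,
$$\|\mathbf X^{-1}\|\le c\,\eta^{-2},\qquad\|\mathbf X^{-1}\|_F^2\le(2+o(1))N. \tag{18}$$

### Step 2: The large phases are weakly coupled

Let $x_0'\sim\mathcal{CN}(0,1)$ be independent of $\mathbf x$. Put
$$\mathbf g=\mathbf D(x_0',x_1,\dots,x_{N-1})^T,\qquad\mathbf z=\begin{bmatrix}\mathbf g\\ j(\mathbf C+\mathbf 1\mathbf 1^T/N)\mathbf g\end{bmatrix}.$$
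Then $|w_m-Rx_0-z_m|=|x_0'|/\sqrt N$. The matrix $\mathbf C+\mathbf 1\mathbf 1^T/N$ is real orthogonal. So $\mathrm{Im}\{\mathbf z\}$ has $2N$ independent $\mathcal N(0,1/2)$ entries, and the same is true of $\mathrm{Re}\{\mathbf z\}$.

With probability $1-o(1)$, all these entries have magnitude at most $\sqrt{\ln N}$, and $|x_0'|\le\sqrt N$. Then, for large $N$,
$$\mathrm{Re}\{w_m\}\ge\eta\sqrt{\ln N}\quad\text{for all }m,\qquad\|\mathbf T\|\le2/\eta.$$

Let $a=\eta^2/20$ and $\mathcal B=\{m:|\mathrm{Im}\{z_m\}|>a\sqrt{\ln N}\}$. Outside $\mathcal B$, we have $|T_{mm}|\le\eta/10$. Indices belong to $\mathcal B$ independently, each with probability at most $N^{-a^2}$. If $\mathcal B_1$ and $\mathcal B_2$ are its parts in the two blocks, then $\|\boldsymbol\Omega_{\mathcal B\mathcal B}\|=\|\mathbf C_{\mathcal B_1\mathcal B_2}\|$.

We use the matrix Chernoff inequality [15]. If $\mathbf Z_k$ are independent positive semidefinite matrices of order at most $N$, with $\|\mathbf Z_k\|\le r$ and $\|\sum_k\mathbb E\mathbf Z_k\|\le\mu$, then
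$$\Pr\Big(\Big\|\sum_k\mathbf Z_k\Big\|\ge s\Big)\le N(e\mu/s)^{s/r}\qquad\text{for }s\ge e\mu.$$

With probability $1-o(1)$, $|\mathcal B_1|\le N^{1-a^2/2}$. Condition on such a set $\mathcal B_1$. Let $\mathbf v_k$ be the $k$th column of $\mathbf C$ restricted to $\mathcal B_1$, and take $\mathbf Z_k=\mathbb 1\{k\in\mathcal B_2\}\mathbf v_k\mathbf v_k^T$. The inequality applies with $r=16N^{-a^2/2}\ln N$ and $\mu=N^{-a^2}$. Hence $\|\boldsymbol\Omega_{\mathcal B\mathcal B}\|\to0$ in probability.

### Step 3: Inversion

Splitting $\mathbf T$ into its parts on and off $\mathcal B$ gives, with probability $1-o(1)$,
$$\|(\mathbf T\boldsymbol\Omega)^2\|\le\|\mathbf T\boldsymbol\Omega\mathbf T\|\le\frac4{\eta^2}\|\boldsymbol\Omega_{\mathcal B\mathcal B}\|+\frac25\le\frac12.$$
The identity $(\mathbf I+\mathbf T\boldsymbol\Omega)^{-1}=(\mathbf I-\mathbf T\boldsymbol\Omega)(\mathbf I-(\mathbf T\boldsymbol\Omega)^2)^{-1}$ now yields $\|\mathbf X^{-1}\|\le2(1+2/\eta)^2$.

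Also, $\|\mathrm{Im}\{\mathbf w\}\|^2\le2N$ with probability $1-o(1)$. Then
$$\|\mathbf X-\mathbf I\|_F^2\le4\|\mathbf T\|_F^2\le\frac{8N}{\eta^2\ln N}.$$
Therefore $\|\mathbf X^{-1}-\mathbf I\|_F\le\|\mathbf X^{-1}\|\,\|\mathbf X-\mathbf I\|_F=o(\sqrt N)$. This proves (18). ∎

## Appendix C: Proof of Proposition III.2

Fix $v>0$ and let $R^2=4(q+1)L/v$. As before, take $x_0>0$ and consider directions $\mathbf h$ with $h_0$ real. We work on the event $x_0^2\ge v$, which has probability $e^{-v}$. Let $\mathbf J_1$ and $\mathbf J_2$ be the parts of $\mathbf J$ corresponding to (5) and to the appended block.

Let $\mathcal B=\{n\ge1:|x_n|>Rx_0/2\}$. Each index belongs to $\mathcal B$ with probability at most $\varepsilon^{q+1}$, and $\mathbb E\|\mathbf x_{\mathcal B}\|^2=o(N)$. Hence, with probability $1-o(1)$,
$$|\mathcal B|\le\varepsilon^qN,\qquad\|\mathbf x_{\mathcal B}\|^2\le\|\mathbf x\|^2/2. \tag{19}$$
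Write $\mathbf h=\mathbf h'+\mathbf h''$, where $\mathbf h''$ is the part supported on $\mathcal B$.

The first entry of $\mathbf J_1\mathbf h$ is $R\sqrt Nh_0$. The $n$th pair of entries is $\mathbf B_nh_n$ plus a vector of norm at most $\sqrt2R|h_0|$, where $\mathbf B_n$ is a real $2\times2$ matrix with unit rows. Therefore
$$\sum_n\|\mathbf B_nh_n\|^2\le4\|\mathbf J_1\mathbf h\|^2.$$
For $n\notin\mathcal B$, both measurement phases lie in $[-\pi/6,\pi/6]$. The rows of $\mathbf B_n$ then have inner product at most $\sqrt3/2$ in magnitude, so $\mathbf B_n^T\mathbf B_n\succeq\mathbf I/8$. It follows that
$$\|\mathbf J_1\mathbf h\|\ge\|\mathbf h'\|/6. \tag{20}$$
In particular, all but at most $2|\mathcal B|$ of the $\lambda_i$ are at least $1/36$.

Suppose that $\mathcal B$ is nonempty. Since $q\ge2$, (19) gives $\Delta\ge1/\varepsilon$ and $2|\mathcal B|\le4\varepsilon k$. Given $\mathbf x$, the rows of $\sqrt k\,\mathbf J_2$ are independent and identically distributed, with sub-Gaussian norm at most $c$. Their second moment in a unit direction $\mathbf h''$ is at least
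$$\frac12\Big(1-\frac{|\mathbf x^H\mathbf h''|^2}{\|\mathbf x\|^2}\Big)\ge\frac14.$$
For $k$ such vectors in dimension $o(k)$, the empirical second-moment matrix differs from its mean by $o(1)$ in operator norm, with probability $1-o(1)$ [16, Remark 5.40]. Hence $\|\mathbf J_2\mathbf h''\|\ge\|\mathbf h''\|/3$ for all $\mathbf h''$ supported on $\mathcal B$.

The standard norm bound for Gaussian matrices [16] gives $\|\mathbf J_2\|\le c\sqrt{N/k}\le c\,\varepsilon^{-1/2}$ with probability $1-o(1)$. Combining these bounds with (20),
$$\|\mathbf h''\|\le3\|\mathbf J_2\mathbf h\|+c\,\varepsilon^{-1/2}\|\mathbf h'\|\le c\,\varepsilon^{-1/2}\|\mathbf J\mathbf h\|.$$
Thus $\lambda_1^{-1}\le c/\varepsilon$.

Whether or not $\mathcal B$ is empty, we conclude that
$$\frac1d\sum_i\lambda_i^{-q}\le36^q+2\varepsilon^q(c/\varepsilon)^q.$$
Finally, $\|\mathbf A\|_F^2\le4NR^2$ with probability $1-o(1)$. So $C_q\le c\,qL/v$ with probability at least $e^{-v}-o(1)$ over $\mathbf x$ and the appended block. Take $v=cq/\tau$. By Fubini's theorem, some fixed realization of the block achieves at least this probability. ∎
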